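\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\UF}{\mathrm{U}_1}
\newcommand{\FU}{\mathrm{FU}_1}
\newcommand{\UT}{\mathrm{U}_1^{\#}}
\newcommand{\FOt}{\mathrm{FO}^2}
\newcommand{\Ct}{\mathrm{FOC}^2}
\newcommand{\DLR}{\mathcal{DLR}_{\mathit{reg}}}
\newcommand{\DLF}{\mathcal{DL}_{\mathrm{FU}_1}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\acl}{\mathrm{acl}}

\begin{document}
\title{On definability in the uniform one-dimensional fragment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The uniform one-dimensional fragment $\UF$ can count elements, but not the
tuples in which an element occurs. We ask whether one can decide when
counting of the latter kind is dispensable. Given a formula of $\UF$ with
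tuple counting, with at most one free variable and relations of any
arities, we show that it is decidable whether the formula is equivalent
over all structures to a formula of $\UF$, and likewise for the fully
uniform fragment $\FU$. We obtain no upper complexity bound, but both
problems are $\mathrm{coN2EXPTIME}$-hard already for sentences of
two-variable logic with counting. We also show that the existence of Craig
interpolants is decidable for $\UF$-formulae with at most one free variable.
\end{abstract}

\section{Introduction}

The uniform one-dimensional fragment $\UF$ \cite{HK14,KK14} carries
two-variable logic $\FOt$ over to relations of all arities. Its
expressivity was surveyed by Kuusisto \cite{Ku16}, who also introduced the
fully uniform fragment $\FU$ and an equi-expressive description logic
$\DLF$. Over vocabularies with at most binary relations, $\FU$ has the
expressivity of $\FOt$, while $\UF$ lies strictly between $\FOt$ and the
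counting logic $\Ct$. A theme of \cite{Ku16} is that $\UF$ has a peculiar,
partial ability to count. It can say that a predicate has seven elements,
and that a single element meets all tuples of a relation. Yet it cannot
express any nontrivial number restriction of the description logic $\DLR$
\cite{CGL98}.

These results concern operators. A particular formula may well use counting
and still define a property of $\UF$. For example, the formula
\[\exists^{\geq 2}y\,\bigl(P(y)\wedge R(x,y)\bigr)\]
is not expressible in $\UF$, but its conjunction with the statement
$|P|=3$ is not expressible either, whereas its conjunction with $|P|=2$
is. This suggests the following question, which to our knowledge has not
been considered.
\begin{quote}
\emph{Can we decide whether the counting done by a given formula is of the
kind that $\UF$ can do?}
\end{quote}
We study it for the logic $\UT$ in which the quantifier blocks of $\UF$ may
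count tuples. This logic contains $\UF$, $\Ct$ and the star-free part of
$\DLR$.

The closest earlier work is that of Kuijer, Tan, Wolter and Zakharyaschev
\cite{KTWZ25}, on vocabularies with at most binary relations. They show that
it is undecidable whether two $\Ct$-formulae can be \emph{separated} by an
$\FOt$-formula. They also reduce a range of \emph{definability} problems,
for graded modal logics and for equality-free target logics, to validity in
polynomial time. Definability of $\Ct$-formulae in $\FOt$ with equality is
left open there. Jung and Wolter \cite{JW21} prove that the existence of
Craig interpolants in $\FOt$ is decidable.

We show that definability of $\UT$-formulae in $\UF$ is decidable, and so is
definability in $\FU$ (Theorem \ref{main}). There is no bound on arities.
The binary case of the result on $\FU$ covers the problem left open in
\cite{KTWZ25}. The same method decides whether two $\UF$-formulae have a
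separator in $\UF$ or $\FU$ over a prescribed vocabulary (Theorem
\ref{sep}), which extends the decidability result of \cite{JW21} to $\UF$.
We then prove that definability is $\mathrm{coN2EXPTIME}$-hard already for
$\Ct$-sentences (Theorem \ref{hard}). Thus, unlike the cases solved in
\cite{KTWZ25}, it does not reduce in polynomial time to validity. Finally,
we apply the results to number restrictions in $\DLR$. Throughout,
vocabularies are relational, input formulae have at most one free variable,
and equivalence is over all structures, finite and infinite.

A formula is undefinable iff it distinguishes two bisimilar structures. The
existence of bisimilar models of two given formulae is undecidable, because
the sizes of bisimulation classes can serve as counters \cite{KTWZ25}. We
show that it becomes decidable if each class may contain only boundedly many
elements that matter for counting. The main step is a dichotomy. If a
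formula is insensitive to the cloning of sufficiently ordinary elements,
then every counterexample can be brought to this bounded form. If it is
sensitive, we build another counterexample of bounded form, whose classes
are the orbits of a freely constructed group of automorphisms.

Several ingredients are borrowed. The bisimulation criterion and the
description of a class by the types of its members follow
\cite{JW21,KTWZ25}. Our bisimulations for $\UF$ are a variant of the game in
\cite{KK15}. Cloning is related to the $\omega$-expansions used in
\cite{KTWZ25}, and stars and silent types are standard tools for $\Ct$
\cite{GOR97,PH05}. Tuple counting in polyadic modal logic is studied in
\cite{IK21}.

\section{Preliminaries}

An \emph{$X$-atom} is a relational atom whose set of variables is exactly
$X$. The formulae of $\UF$ are built from $\top$, $\bot$, equalities and
atoms with one variable, using Boolean connectives and the following rule.
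Let $X\subseteq\{x_0,\dots,x_m\}$, and let $\psi$ be a Boolean combination of
$X$-atoms and of formulae with free variables among $x_0,\dots,x_m$. Then
$\exists x_1\dots\exists x_m\psi$ and $\exists x_0\dots\exists x_m\psi$ are
formulae. In $\FU$, equality may only be used in place of a binary relation
symbol. In $\UT$, the rule also produces
$\exists^{\geq k}(x_1,\dots,x_m)\psi$ and
$\exists^{\geq k}(x_0,\dots,x_m)\psi$, which state that at least $k$ tuples
satisfy $\psi$. This differs from the undecidable logic $\mathrm{UC}_1$ of
\cite{KK14}, where each variable of a block has a counting quantifier of its
own. Note that $\UT$ is a fragment of first-order logic.

Fix a finite vocabulary $\tau$ and a bound $n\geq2$ on its arities. An
\emph{edge} of a structure is a tuple of $m$ distinct elements,
$1\leq m\leq n$. Its \emph{table} is the set of
$\{x_1,\dots,x_m\}$-literals that it satisfies. A structure is specified by
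choosing, independently for each nonempty set of at most $n$ elements, the
table of one enumeration of the set.

We write $\mathit{diff}$ for the statement that $x$ and all the variables
$y_i$ of a formula are distinct. A formula with the free variable $x$ is
\emph{normal} if it is a Boolean combination of atoms in $x$ and of
\emph{counting formulae} of the forms
\begin{align*}
&\exists^{\geq k}(y_2,\dots,y_m)\,\bigl(\mathit{diff}\wedge
 t(x,y_2,\dots,y_m)\wedge\textstyle\bigwedge_i\chi_i(y_i)\bigr),
 && 2\leq m\leq n,\\
&\exists^{\geq k}(y_1,\dots,y_m)\,\bigl(\mathit{diff}\wedge
 t(y_1,\dots,y_m)\wedge\textstyle\bigwedge_i\chi_i(y_i)\bigr),
 && 1\leq m\leq n,
\end{align*}
where $k\geq1$, $t$ is a table and the $\chi_i$ are normal. We call the first
form \emph{inner} and the second \emph{outer}. They count edges that begin
with $x$ and edges that avoid $x$, respectively.

\begin{lemma}\label{nf}
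Every $\UT$-formula $\varphi(x)$ is effectively equivalent to a normal
formula. If $\varphi$ is in $\UF$, then thresholds $k>1$ are needed only in
outer formulae with $m=1$.
\end{lemma}
\begin{proof}
We treat blocks inductively, regarding a block without free variables as
having a dummy free variable $x$. Split the counted tuples into mutually
exclusive cases according to their equalities, the table of the values of
$X$, and the truth values at each entry of the subformulae with at most one
free variable. In each case we may identify equal variables. The number of
tuples in a case is then a product of two factors. The first is the number
of values for the variables of $X$ other than $x$, which is what an inner or
outer formula counts. The second is the number of ways to choose the
remaining variables. It depends only on how many elements other than $x$
have each combination of truth values, which is what outer formulae with
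$m=1$ count. A sum or product is determined up to $k$ by its arguments up to
$k$.
\end{proof}

Let $\rho\subseteq\tau$ and $L\in\{\UF,\FU\}$. An $L$-formula $\chi(x)$ over
$\rho$ \emph{separates} $\varphi_1(x)$ from $\varphi_2(x)$ if
$\varphi_1\models\chi$ and $\chi\models\neg\varphi_2$. Definability of
$\varphi$ in $L$ is the case $\rho=\tau$, $\varphi_1=\varphi$,
$\varphi_2=\neg\varphi$. (Atoms with symbols outside $\tau$ in a definition
can be replaced by $\bot$.)

Let $\A_1,\A_2$ be disjoint structures and $\sim$ an equivalence relation on
$A_1\cup A_2$. Consider a tuple of length $m\leq n$ in one of the structures,
possibly with repetitions. Its \emph{profile} consists of the sequence of
the classes of its entries, the set of $\{x_1,\dots,x_m\}$-atoms over $\rho$
that it satisfies, and, if $L=\UF$ or $m=2$, the equalities between its
entries. The profile can be read off from the table and the classes of the
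underlying edge, given the pattern of repetitions. We call $\sim$ an
\emph{$L$-bisimulation} if
\begin{itemize}
\item[(B1)] every class meets both $A_1$ and $A_2$;
\item[(B2)] equivalent elements begin tuples with the same profiles;
\end{itemize}
and, in the case $L=\UF$, also
\begin{itemize}
\item[(B3)] for every class $C$, the sets $C\cap A_1$ and $C\cap A_2$ have
the same size or are both infinite;
\item[(B4)] if an edge of $\A_i$ has fewer than $|C\cap A_i|$ entries in a
class $C$, then every element of $C\cap A_i$ is avoided by some edge of
$\A_i$ with the same profile.
\end{itemize}
A \emph{witness} for $\varphi_1,\varphi_2$ consists of countable structures
$\A_1,\A_2$, an $L$-bisimulation $\sim$ and elements $a_1\sim a_2$ with
$\A_i\models\varphi_i(a_i)$. Every witness for $\UF$ is also one for $\FU$.

\begin{lemma}\label{criterion}
First-order formulae $\varphi_1(x),\varphi_2(x)$ have no separator in $L$
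over $\rho$ iff they have a witness.
\end{lemma}
\begin{proof}
Equivalent elements satisfy the same $L$-formulae over $\rho$, by induction.
For $\UF$ we use Lemma \ref{nf} over $\rho$. Inner formulae are preserved by
(B2), outer ones with $m=1$ by (B3), and the other outer ones by
(B1)--(B4). For $\FU$ we put the matrix of a block in disjunctive normal
form. In each disjunct, the variables outside $X$ can be quantified
separately, and (B1) and (B2) apply.

Conversely, suppose there is no separator. By compactness there are
$\omega$-saturated structures with $\A_i\models\varphi_i(a_i)$ such that
$a_1$ and $a_2$ satisfy the same $L$-formulae over $\rho$. Let $\sim$ relate
the elements that satisfy the same such formulae. Each finite part of the
description of a profile is expressible in $L$, so saturation gives (B1) and
(B2). In $\UF$ we can also count the elements that satisfy a formula, which
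gives (B3). An edge as in (B4) avoids some element of $C\cap A_i$. Since
$\UF$ can require an edge to avoid $x$, (B4) follows. Finally, pass to a
countable elementary substructure of the whole configuration.
\end{proof}

\section{Stars and satisfiability}\label{frames}

In this section we develop a way of building models from local data. Fix
normal formulae $\varphi_1,\varphi_2$. We let $\delta$ range over their
counting subformulae and write $k_\delta$ for the threshold of $\delta$. A
\emph{colour} consists of a table of length one and a set of formulae
$\delta$. It determines a truth value for each normal subformula. Every
element of a structure has a true colour. By induction on subformulae, an
assignment of colours with the right tables is the true one as soon as each
$\delta$ evaluates correctly at each element when its subformulae are read
from the assigned colours.

Consider a set of coloured \emph{nodes}, each either \emph{single} or
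\emph{plural}. A single node will stand for one element and a plural node
for many. A \emph{link} is a tuple $(t;u_1,\dots,u_m)$, where $t$ is a table
of length $m\leq n$ and the $u_i$ are nodes, no single node being repeated.
For $m=1$, the table is the one in the colour of $u_1$. When the positions
of a link are permuted, $t$ is permuted accordingly. If the elements of a
structure are placed over nodes, with one element over each single node,
then each edge determines a link, called its \emph{type}.

A link \emph{fits} $\delta$ if $t$ is the table in $\delta$ and the colour of
$u_i$ satisfies $\chi_i$ for each conjunct $\chi_i(y_i)$ of $\delta$. An edge
fits $\delta$ if its type does. A link is \emph{ignored} at position $i$ if
the colour of $u_i$ contains every inner $\delta$ fitted by a permutation of
the link that brings position $i$ to the front. It is \emph{silent} if it is
ignored at all positions.

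A \emph{star} at a node $u$ is a countable multiset of links beginning with
$u$ such that the following hold.
\begin{itemize}
\item[(S1)] An inner $\delta$ belongs to the colour of $u$ iff there are at
least $k_\delta$ ways to choose a member and permute its positions
$2,\dots,m$ so that the result fits $\delta$.
\item[(S2)] For each set $Z$ of fewer than $n$ single nodes other than $u$,
exactly one member consists of $u$ followed by an enumeration of $Z$.
\end{itemize}
Suppose the elements of a structure lie over nodes of their true colours.
Then each element $a$ has a \emph{true star}: take one edge beginning with
$a$ for each set of at most $n$ elements containing $a$, and collect their
types.

A \emph{frame} is a set of nodes with a set of links, closed under
permutations, such that the following hold.
\begin{itemize}
\item[(F1)] Each tuple of at most $n$ distinct single nodes carries exactly
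one link.
\item[(F2)] Each link that begins with a plural node belongs to a star made
of links of the frame.
\item[(F3)] A link containing a plural node is ignored at its single
positions.
\item[(F4)] Each tuple of at most $n$ nodes with at least two plural
positions and no repeated single node carries a silent link.
\end{itemize}
The following observation will be used to verify (F4).

\begin{lemma}\label{silent}
Suppose elements lie over nodes of their true colours, infinitely many over
each plural node. Then each tuple as in (F4) carries a silent link that is
the type of infinitely many edges.
\end{lemma}
\begin{proof}
There is a constant $c$ such that each element lies in at most $c$ edges
that are not ignored at its position. For the $q\geq2$ plural positions,
take disjoint sets of $h$ elements over the respective nodes. Of the
resulting $h^q$ edges, at most $(qh+n)c$ are not silent. Let $h$ grow.
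\end{proof}

A \emph{seed} over a frame is a countable set of elements placed over nodes,
exactly one over each single node, with the tables prescribed by their
colours. Each element is \emph{closed} or \emph{open}, and open elements lie
over plural nodes. Every set of at most $n$ closed elements has a table. In
addition, some sets of size at least two that contain open elements have
tables, and their types are links of the frame. Each open element lies in at
most one of these sets.

\begin{lemma}\label{unfold}
Every seed extends to a countable structure in which all new elements lie
over plural nodes and the following hold.
\begin{enumerate}
\item The type of each edge that gets a new table is a link of the frame,
and it is ignored at the positions of closed elements.
\item The sets containing an open or new element realize the members of a
star at its node, together with further silent links.
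\end{enumerate}
The stars can be taken from any family of stars that suffices for (F2).
\end{lemma}
\begin{proof}
We process every open element $a$ once. Choose a star at its node. If $a$
already lies in a set of size at least two with a table, choose one that
contains the type of this set, enumerated from $a$. Realize each remaining
member of length at least two on a set consisting of $a$, the required
single elements, and fresh open elements for the other positions. The fresh
elements are processed in their turn.

No set gets two tables. Indeed, a set with two plural elements contains a
fresh one when it is treated, and a set with one plural element is treated
once by (S2). Each set left without a table contains two plural elements,
and we give it a silent link by (F4). For the first claim, closed plural
elements occur only in these last sets, and single elements are covered by
(F3).
\end{proof}

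\begin{proposition}\label{sat}
The satisfiability problem for $\UT$ is decidable.
\end{proposition}
\begin{proof}
Unsatisfiability is recursively enumerable, so it suffices to give finite
certificates for the satisfiability of a normal formula $\varphi_1$. A
certificate is a finite frame with a finite seed, such that some closed
element has a colour satisfying $\varphi_1$ and the following hold.
\begin{itemize}
\item[(a)] An inner $\delta$ is in the colour of a closed element iff at
least $k_\delta$ edges of the seed begin with the element and fit $\delta$.
\item[(b)] An outer $\delta$ is in the colour of a node $u$ iff at least
$k_\delta$ edges of single elements fit $\delta$ and do not contain $u$. If
$\delta$ is not in the colour of $u$, then every link or seed edge that fits
$\delta$ and has a plural position contains $u$ as a single node.
\end{itemize}
These conditions are decidable, and so is being a frame, since
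multiplicities in stars can be truncated at the largest threshold. Lemma
\ref{unfold} turns a certificate into a structure in which the assigned
colours are the true ones.

Conversely, let $\A\models\varphi_1(a)$ with $\A$ countable. We form a finite
set $K$ containing $a$ and all elements whose colour occurs finitely often.
For each outer $\delta$ we add to $K$ the entries of the following edges. If
fewer than $k_\delta$ edges fit $\delta$, we take them all. Otherwise we take
$k_\delta$ of them, so that $\delta$ holds at every element outside these
edges. For each element $b$ of these edges, we also take $k_\delta$ fitting
edges that avoid $b$, or all such edges if there are fewer.

Let the elements of $K$ be the single nodes, and place all other elements
over one plural node for each colour. The links are the types of the edges
inside $K$ and the types that occur infinitely often. Then (F1) and (F3) are
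clear, and (F4) holds by Lemma \ref{silent}. Let $F\supseteq K$ be the finite
set of elements lying in an edge whose type occurs finitely often. The true
star of an element outside $F$ is made of links of the frame. Consider a
link beginning with a plural node $u$. If some edge of this type begins
outside $F$, we get (F2) from a true star. Otherwise one element of $F$
begins infinitely many such edges. The link is then ignored at its first
position and has a second plural position, so it can be added to the true
star of any element over $u$ outside $F$.

The closed part of the seed is $\A$ restricted to $F$. For each $b\in F$ and
each inner $\delta$ true at $b$, choose $k_\delta$ fitting edges that begin
with $b$. Copy each of the underlying sets that is not contained in $F$ into
the seed, once, replacing its elements outside $F$ by fresh open elements.
This gives (a), and (b) follows from the choice of $K$.
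\end{proof}

\section{Thin witnesses}

A witness has \emph{width $N$} if there is a set $T\subseteq A_1\cup A_2$,
its \emph{core}, with the following properties.
\begin{itemize}
\item[(W1)] Each class contains at most $N$ elements of $T$ from each
structure.
\item[(W2)] Let $\bar a$ be an edge of $\A_i$ and $E\subseteq A_i$ a finite
set. Then some edge of $\A_i$ with the same table is obtained by keeping the
entries of $\bar a$ in $T$ and replacing each other entry by an element
outside $T\cup E$ of the same class and colour.
\end{itemize}
Note that the number of classes, and hence the core, may be infinite.

\begin{proposition}\label{thin}
Given normal formulae $\varphi_1,\varphi_2$, together with $L$, $\rho$ and
$N$, it is decidable whether there is a witness of width $N$.
\end{proposition}
\begin{proof}
Consider two countable frames together with a partition of all their nodes
into classes. In each frame, each class is required to have at least one
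node, at most $N$ single nodes, and at most one plural node of each colour.
The \emph{size} of a class in a frame is infinite if it has a plural node
there, and is otherwise its number of nodes there.

A link \emph{induces} the profiles of the tuples, possibly with repetitions,
whose underlying edge has that type. A star at $u$ is \emph{full} if every
profile that is induced in either frame and begins with the class of $u$ is
induced by a member of the star, on a tuple beginning with the first
position of that member. We call the two frames a \emph{pattern} if the
following hold, the last two conditions being required only for $L=\UF$.
\begin{itemize}
\item[(P1)] Some class contains, for $i=1,2$, a node of frame $i$ whose
colour satisfies $\varphi_i$.
\item[(P2)] Each single node has a full star, and each link beginning with a
plural node belongs to a full star. The stars are made of links of the
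frame.
\item[(P3)] An outer $\delta$ is in the colour of $u$ iff, among the links of
its frame that fit $\delta$ and do not contain $u$ as a single node, there
are at least $k_\delta$, or there is one with a plural node.
\item[(P4)] Each class has the same size in both frames.
\item[(P5)] Let $u$ be a single node. If a link of its frame has fewer
positions in the class of $u$ than the size of this class, then some link of
that frame with the same profile does not contain $u$.
\end{itemize}

\emph{A witness of width $N$ gives a pattern.} Make the core elements single
nodes. Place the other elements of each structure over one plural node for
each class and colour, and let the links be the types of all edges. By (W2),
a link with a plural node has infinitely many realizations that are pairwise
disjoint outside the core. This gives (F3) and (P3), and Lemma \ref{silent}
gives (F4). True stars are full by (B2), which gives (F2) and (P2).
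Conditions (F1) and (P1) are immediate, and (P4) and (P5) are (B3) and (B4).

\emph{A pattern gives a witness of width $N$.} For each frame, form a seed
whose closed elements are the single nodes, with the tables given by (F1).
Realize each link that has a plural node infinitely often, each time with
fresh open elements. Apply Lemma \ref{unfold} with full stars.

We check that the assigned colours are true. Outer formulae are correct by
(P3). Inner formulae are correct at plural elements by (S1). Consider a
single element $u$ and an inner $\delta$. If $\delta$ is not in the colour of
$u$, then by (F3) only edges of single elements can contribute, and these
are counted in any star at $u$. If $\delta$ is in the colour of $u$, then the
members of a star that contribute to $\delta$ are either all realized on
single elements, or one of them is realized infinitely often.

The types of edges are exactly the links. Thus (B2) holds by fullness, and
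(B1) and (B3) are clear. Condition (B4) is (P5) for single elements. For a
plural element it holds because every link has a realization that avoids the
element. The single elements form a core.

\emph{The existence of a pattern is decidable.} In each class, number the
single nodes of each frame by $1,\dots,N$ or an initial part of this list,
and give plural nodes the number $0$. A node is then determined by its class
and its \emph{sort}, which consists of its frame, colour and number. We
encode a pattern as a structure whose elements are the classes. It has a
unary predicate for each sort, and an $m$-ary relation for each combination
of a table of length $m$ and $m$ sorts, recording the links. We show that
the encodings of patterns are the countable models of a computable
$\UT$-sentence. Proposition \ref{sat} then finishes the proof.

For a set $Z$ of at most $n$ classes, the links whose set of classes is
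exactly $Z$ are determined by the table of $Z$ in the encoding. Apart from
(P1), which is an existential statement about one class, and apart from
(F2), (P2) and (P3), each requirement speaks about one such set at a time.
It depends only on the table of the set and those of its members, so it is
expressible in $\UF$. Condition (F2) follows from (P2).

Fix a class $C$. The \emph{kind} of a set $Z\ni C$ consists of the table of
$Z$ and the tables of its members, up to permutations fixing $C$. Let $k$ be
the largest threshold $k_\delta$, or $1$ if there is none. To choose a star
at a node of $C$ is to choose, for each $Z\ni C$, a multiset of links whose
set of classes is $Z$. Multiplicities at most $k$ suffice, so there is a
computable bound $h$ on the number of options for each $Z$. Condition (S2)
and fullness restrict the options for each $Z$ separately, in a way
determined by its kind. Condition (S1), and the presence of a given option
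at a set of a given kind, depend only on how many sets of each kind take
each option, counted up to $k$.

Now any distribution of at least $kh$ objects into $h$ boxes can be matched,
counting up to $k$, by a distribution of any other countable number of at
least $kh$ objects. Hence whether (P2) holds for the nodes of $C$ depends
only, and computably, on the number of sets of each kind, counted up to
$kh$. These numbers are described by inner formulae. Finally, the links in
(P3) are counted by summing over the sets $Z$ that contain $C$ and those
that avoid $C$. The relevant numbers are described by inner and outer
formulae, respectively.
\end{proof}

\section{Cloning}

An \emph{inflation} of $\A$ is a structure $\B\supseteq\A$ together with a map
$\pi:B\to A$ that is the identity on $A$. Each fibre $\pi^{-1}(a)$ is either
a singleton or carries a dense linear order without endpoints. In the latter
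case we say that its elements are \emph{cloned}. The table of an edge of
$\B$ is required to depend only on the $\pi$-images of its entries and on the
order between entries of the same fibre. Thus order automorphisms of the
fibres are automorphisms of $\B$, and in a countable inflation they act
transitively on each fibre. An equivalence relation on $A$ is extended to
$B$ by putting $b$ in the class of $\pi(b)$.

\begin{lemma}\label{inflate}
Let $\sim$ be an $L$-bisimulation between $\A_1$ and $\A_2$. Let $\B_i$ be a
countable inflation of $\A_i$ such that each edge of $\B_i$ has the same
table and classes as some edge of $\A_i$. If $L=\UF$, suppose that each class
with a cloned element has more than $n$ elements in each $\A_i$ and is
infinite in each $\B_i$. Then $\sim$ is an $L$-bisimulation between $\B_1$ and
$\B_2$.
\end{lemma}
\begin{proof}
No new profiles arise. Each element of $A_i$ already begins all profiles
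that start with its class, and each element of $B_i$ is an automorphic image
of an element of $A_i$ in the same class. This gives (B2), and (B1) and (B3)
are clear. For (B4), replace the given edge by an edge of $\A_i$ with the
same profile. The class in question is either unchanged or has more than $n$
elements in $\A_i$, so (B4) for $\A_i$ applies. Edges of $\A_i$ avoid all new
elements.
\end{proof}

Let $r\geq3$. An inflation is \emph{$r$-generic} if the cloned elements of
$A$ are partitioned into linearly ordered \emph{pieces}, each with at least
$r$ elements, such that the following hold.
\begin{itemize}
\item[(G1)] Increasing tuples of the same length at most three from one
piece satisfy in $\A$ the same first-order formulae of quantifier rank at
most $r$.
\item[(G2)] For every edge $(b_1,\dots,b_m)$ of $\B$ there are pairwise
disjoint sets $Q_1,\dots,Q_m\subseteq A$ such that all tuples in
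$Q_1\times\dots\times Q_m$ have the table of $(b_1,\dots,b_m)$. Each $Q_i$ is
either $\{\pi(b_i)\}$ or an $r$-element subset of the piece of $\pi(b_i)$.
\end{itemize}
An $(r+1)$-generic inflation is $r$-generic. Let $\tau^+$ extend $\tau$ by
symbols for $A$, $\pi$, the pieces and the orders. Being an $r$-generic
inflation is a first-order property of $\tau^+$-structures.

We call $\varphi(x)$ \emph{tame} if there is an $r$ such that, for all
countable $r$-generic inflations $\B$ of any $\A$ and all $a\in A$, we have
$\A\models\varphi(a)$ iff $\B\models\varphi(a)$. We now treat the two sides of
the dichotomy mentioned in the introduction.

\begin{proposition}\label{tame}
If $\varphi_1$ and $\varphi_2$ are tame and have a witness, then they have a
witness of width $N$ for some $N$.
\end{proposition}
\begin{proof}
Let $r$ work for both formulae. By the product version of Ramsey's theorem,
there is an $R\geq r$ with the following property. Whenever a product of at
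most $n$ sets of size $R$ is coloured by tables, the sets have $r$-element
subsets with a monochromatic product. By Ramsey's theorem there is an
$N\geq n$ such that any $N$ elements of a $\tau$-structure, in any order,
include a set of $n(R+1)$ elements that satisfies (G1).

Take a witness $\A_1,\A_2,\sim$. For each $i$ and each class $C$ with
$|C\cap A_i|>N$, partition all but at most $N$ elements of $C\cap A_i$ into
pieces of size $n(R+1)$ that satisfy (G1). At least one piece is formed.
Obtain $B_i$ by replacing each element of a piece by a copy of $\mathbb{Q}$,
the element itself playing the role of $0$.

It remains to define the tables. Consider the sets of at most $n$ elements
of $B_i$ up to order automorphisms of the fibres, and enumerate one
representative of each orbit as $(b_1,\dots,b_m)$. If $\pi(b_j)$ differs from
all earlier $\pi(b_l)$, put $Q_j=\{\pi(b_j)\}$. For the other positions,
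choose pairwise disjoint $R$-element subsets of the respective pieces,
avoiding all the $\pi(b_l)$. Shrink these to $r$-element sets $Q_j$ so that
all tuples in $Q_1\times\dots\times Q_m$ have the same table. Give this table
to $(b_1,\dots,b_m)$ and to its images under order automorphisms.

This defines an $r$-generic inflation $\B_i$ of $\A_i$, so
$\B_i\models\varphi_i(a_i)$. Pieces lie inside classes, and for $L=\UF$ a
class has pieces in both structures or in neither, by (B3). Hence Lemma
\ref{inflate} applies. The uncloned elements form a core: (W1) holds by
construction, and (W2) follows by applying order automorphisms of the
fibres.
\end{proof}

For the other side we need some model theory. As usual, $\acl(X)$ is the
union of the finite sets that are first-order definable with parameters from
$X$. The set $X$ is \emph{algebraically closed} if $\acl(X)=X$. Elementary
substructures are algebraically closed, and so are the images of
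algebraically closed sets under elementary maps. We use the following form
of Neumann's lemma, or strong amalgamation over algebraically closed sets
\cite[Section 6.4]{Ho93}.
\begin{quote}
$(*)$ Let $X\subseteq Y$ and $E$ be countable subsets of an
$\aleph_1$-saturated structure with a countable vocabulary, and let $X$ be
algebraically closed. Every elementary map defined on $X$ extends to an
elementary map on $Y$ that sends $Y\setminus X$ outside $E$.
\end{quote}

\begin{proposition}\label{wild}
If $\varphi$ is not tame, then $\varphi$ and $\neg\varphi$ have a witness of
width $1$ for $L=\UF$ and $\rho=\tau$.
\end{proposition}
\begin{proof}
By compactness there is a countable inflation $\B_0$ of a structure $\A_0$
that is $r$-generic for all $r$, and an element $a\in A_0$ at which $\A_0$ and
$\B_0$ disagree on $\varphi$. Let $\B^*$ be an $\aleph_1$-saturated elementary
extension of $\B_0$ in the vocabulary $\tau^+$, and let $\A^*$ be the
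$\tau$-structure of which it is an inflation. Its pieces are infinite and
satisfy (G1) for all formulae. Unless $\tau^+$ is mentioned, algebraic
closure and elementary maps refer to $\A^*$.

We build a chain $\B_0\preceq\B_1\preceq\cdots$ of countable
$\tau^+$-elementary substructures of $\B^*$, with $A_s=B_s\cap A^*$. At stage
$s$ we also have a finite family of elementary maps whose domains and ranges
are algebraically closed subsets of $A_s$. Initially the family is empty.
The pairs $(y,g(y))$, for $g$ in the family, generate an equivalence
relation on $A_s$. The essential point is that \emph{two classes are never
merged}. We ensure this as follows: each pair that we add is either trivial,
or joins an element of $A_s$ to a point that is outside $A_s$ and occurs in
no other added pair. At each stage we perform one of three tasks, and then
choose $\B_{s+1}$ so that it contains all the points used.

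\medskip
\emph{Task 1, for a map $g$ in the family.} Extend $g$, or $g^{-1}$, to all
of $A_s$ so that the new values lie outside $A_s$. This is possible by $(*)$.

\medskip
\emph{Task 2.} Take a $\tau^+$-elementary map $h$ on $B_s$ that fixes $B_0$
pointwise and sends $B_s\setminus B_0$ outside $B_s$. It exists by $(*)$
applied to $\B^*$. Add its restriction to $A_s$ to the family.

\medskip
\emph{Task 3, for an edge $(b_1,\dots,b_m)$ of $\B_s$.} Put $x_i=\pi(b_i)$.
There is a set $I$ of positions such that, for every $r$, condition (G2)
holds with $r$-element sets at the positions in $I$ and singletons
elsewhere. We add to the family elementary maps $g_i$, $i\in I$, with domains
$\acl(x_i)$ and with the following properties.
\begin{enumerate}
\item Put $c_i=g_i(x_i)$ for $i\in I$ and $c_i=x_i$ otherwise. Then
$(c_1,\dots,c_m)$ is an edge with the table of $(b_1,\dots,b_m)$, and
$c_i\notin A_s$ for $i\in I$.
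\item Each element of $\acl(x_i)$ is either fixed by $g_i$, or is sent
outside $A_s$ and outside the ranges of the maps $g_j$ with $j<i$.
\end{enumerate}
These are countably many first-order conditions on the values of the maps.
By saturation, it suffices to meet them for a finite set $E\subseteq A_s$ in
place of $A_s$, a finite set $\Delta$ of formulae to be preserved, and finite
subsets of the domains. We may assume that $E$ contains all the $x_i$, and
that the finite subsets are of the form $F_i(x_i)\ni x_i$, where
$F_i(c)=\{y\mid\A^*\models\theta_i(c,y)\}$ for some formula $\theta_i$.

Fix $i\in I$, and let $P$ be the piece of $x_i$. All elements of $P$ have the
same type. Hence, once we enumerate $F_i(x_i)$ starting with $x_i$, each
$c\in P$ has an enumeration of $F_i(c)$ of the same type, starting with $c$.
Among infinitely many such tuples there are three that agree on some set of
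coordinates and otherwise have no entries in common. The corresponding three
elements of $P$ have the following property.
\begin{quote}
The three sets $F_i(c)$ have the same pairwise intersections. For any two
$c,c'$ of the elements, some bijection $F_i(c)\to F_i(c')$ preserves
$\Delta$, sends $c$ to $c'$ and fixes $F_i(c)\cap F_i(c')$ pointwise.
\end{quote}
This property is first-order and symmetric. By (G1), it holds for any three
distinct elements of $P$. In particular, an element outside $F_i(x_i)$
belongs to $F_i(c)$ for at most one $c\in P$.

Now take the sets $Q_i$ of (G2) for a sufficiently large $r$. For $i\in I$ in
increasing order, choose $c_i\in Q_i\setminus E$ so that
$F_i(c_i)\setminus F_i(x_i)$ is disjoint from $E$ and from the sets $F_j(c_j)$
chosen earlier. This excludes a number of candidates that does not depend on
$r$. Let $g_i:F_i(x_i)\to F_i(c_i)$ be a bijection as in the displayed
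property. These maps meet the finitely many conditions, so Task 3 can be
performed.

\medskip
We schedule the tasks so that each is performed infinitely often, for each
map, direction and edge that ever appears. Let $\B$ be the union of the
chain. It is an inflation of a structure $\A\preceq\A^*$, and $\A$ and $\B$
disagree on $\varphi$ at $a$. By Task 1, each map in the family has become an
automorphism of $\A$. Let $\sim$ be the orbit relation of the group that they
generate. Since classes were never merged, each orbit contains at most one
element of $A_0$.

The orbit relation is a $\UF$-bisimulation between two copies of $\A$.
Conditions (B1)--(B3) are clear. An edge as in (B4) misses some element of
the orbit, and an automorphism moves that element to any prescribed one. By
Task 3, each edge of $\B$ has the same table and classes as an edge of $\A$.
If $x\in A$ is cloned, apply Task 3 to a pair of distinct elements of its
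fibre. Then $I\neq\emptyset$, so each execution adds an element to the orbit
of $x$. Thus cloned elements have infinite orbits. By Lemma \ref{inflate},
with the trivial inflation on one side, $\sim$ is a $\UF$-bisimulation between
$\A$ and $\B$.

As the core we take $A_0$ in $\A$ and the uncloned elements of $A_0$ in $\B$.
Then (W1) holds with $N=1$. For (W2), consider an edge and a finite set $E$.
A sufficiently late map $h$ from Task 2 preserves the table, the classes and
the colours in both structures. It fixes the entries in $B_0$ and moves the
others outside $B_0\cup E$. This settles (W2) for $\A$. In $\B$ we then use
order automorphisms of the fibres to move the cloned entries outside $E$ as
well. Exchanging the two structures if necessary, we have the required
witness.
\end{proof}

\section{Deciding definability}

\begin{theorem}\label{main}
Let $L\in\{\UF,\FU\}$. It is decidable whether a given $\UT$-formula with at
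most one free variable is equivalent, over all structures, to an
$L$-formula. If it is, such a formula can be computed.
\end{theorem}
\begin{proof}
Put the input $\varphi$ in normal form and run two searches in parallel. The
first enumerates first-order proofs, looking for a proof that $\varphi$ is
equivalent to an $L$-formula. The second uses Proposition \ref{thin} to test,
for $N=1,2,\dots$, whether $\varphi$ and $\neg\varphi$ have a witness of width
$N$.

If $\varphi$ is definable, then the first search succeeds, and by Lemma
\ref{criterion} the second does not. Suppose $\varphi$ is not definable, so
that it has a witness. If $\varphi$ is tame, then so is $\neg\varphi$, and the
second search succeeds by Proposition \ref{tame}. If $\varphi$ is not tame, it
succeeds by Proposition \ref{wild}.
\end{proof}

In particular, over vocabularies with at most binary relations we can
compute the least level of the hierarchy $\FOt<\UF<\Ct$ at which a given
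$\Ct$-formula $\varphi(x)$ is expressible. Here we use the equivalence of
$\FU$ and $\FOt$ over such vocabularies \cite[Proposition 1]{Ku16}.

The argument does not decide separation for $\UT$, and by \cite{KTWZ25} no
argument does. The reason is that Proposition \ref{wild} gives a witness for
$\varphi$ and its own negation only. For $\UF$-formulae this case cannot
arise.

\begin{theorem}\label{sep}
Let $L\in\{\UF,\FU\}$. Given $\UF$-formulae $\varphi_1(x),\varphi_2(x)$ and a
vocabulary $\rho$, it is decidable whether some $L$-formula over $\rho$
separates them. In particular, it is decidable whether an implication
between $\UF$-formulae with at most one free variable has a Craig
interpolant in $\UF$.
\end{theorem}
\begin{proof}
By Lemma \ref{criterion}, a $\UF$-formula and its negation have no witness
for $L=\UF$ and $\rho=\tau$. Hence $\varphi_1$ and $\varphi_2$ are tame by
Proposition \ref{wild}. By Lemma \ref{criterion} and Proposition \ref{tame},
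they are inseparable iff they have a witness of some width $N$. We run the
two searches as above.
\end{proof}

\section{A lower bound}

We next show that definability is harder than validity. As in
\cite{JW21,KTWZ25}, we let bisimilar elements carry different auxiliary
information, and as in \cite{KTWZ25}, we hide this information by means of
counting.

\begin{theorem}\label{hard}
It is $\mathrm{coN2EXPTIME}$-hard to decide whether an $\Ct$-sentence with at
most binary relations is definable in $\UF$. The same holds for $\FU$ and
for $\FOt$.
\end{theorem}
\begin{proof}
For a suitable fixed domino system, the following problem is
$\mathrm{N2EXPTIME}$-complete \cite[Section 6.1]{BGG97}. Given a sequence $w$
of $\ell\geq4$ tiles, and putting $m=2^\ell$, is there a tiling of the
$2^m\times2^m$ torus whose bottom row begins with $w$? We construct in
polynomial time a sentence $\varphi$ that is definable in $\FOt$ if there is
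no tiling, and is not definable in $\UF$ if there is one.

Let $g$ be the permutation of $\mathbb{Z}_m$ with $g(0)=4$, $g(1)=3$ and
$g(i)=i+3$ otherwise. An equivalence relation on $\mathbb{Z}_m$ that is
preserved by $i\mapsto i+1$ is a congruence modulo a divisor of $m$. If it is
not the identity, it relates $0$ and $m/2$. If it is also preserved by $g$,
it then relates $4$ and $m/2+3$, whose difference is odd. So the only
equivalence relations preserved by both maps are the identity and the total
relation.

We first write an $\Ct$-sentence $\varphi_0$ whose quantifiers are all
relativized to a predicate $V$ of \emph{vertices}. Each vertex has a
\emph{depth} in $\{0,\dots,m\}$ and an \emph{index} in $\mathbb{Z}_m$, encoded
in binary by unary predicates. Vertices of depth $0$ are \emph{roots}, and
those of depth $m$ are \emph{leaves}. The sentence states the following.
\begin{enumerate}
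\item There is exactly one root of each index. The relations $S_1$ and $S_2$
hold exactly from root $i$ to root $i+1$ and to root $g(i)$, respectively.
\item For each $d\in\{0,1\}^2$, each vertex other than a leaf has exactly one
$E_d$-successor. All $E_d$-successors have the same index and the next
depth. Each vertex other than a root has exactly one parent, via exactly one
$E_d$. Thus the vertices form $m$ trees, and each vertex has an
\emph{address}, the sequence of the values $d$ leading to it. We read the
address of a leaf as a pair of $m$-digit binary numbers, least significant
digit first.
\item For $s=1,2$, the predicate $\mathit{Dig}_s$ holds at a leaf of index $i$
iff digit $i$ of its $s$th number is $1$. The predicate $\mathit{Car}_s$
holds there iff digits $0,\dots,i-1$ of that number are all $1$. Both are
passed from parents to children and updated by comparing depth and index.
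\item For $s=1,2$, each leaf has exactly one $H_s$-successor, which is a leaf
of the same index. There $\mathit{Dig}_s$ is the exclusive or of the values of
$\mathit{Dig}_s$ and $\mathit{Car}_s$ at the first leaf, and
$\mathit{Dig}_{3-s}$ is unchanged.
\item Each leaf carries one tile, and the tiles match along $H_1$ and $H_2$.
The $H_1$-path from a leaf with the all-zero address, which is marked with
the help of one more predicate, begins with $w$.
\end{enumerate}
This takes polynomial space to write down. Call the index predicates and the
predicates $\mathit{Dig}_s$ and $\mathit{Car}_s$ \emph{hidden}. We obtain
$\varphi$ by replacing each hidden atom $P(x)$ by $\exists^{\geq2}y\,R_P(x,y)$,
and symmetrically for $P(y)$. Here $R_P$ is a fresh relation and the new
quantifier is not relativized.

Suppose there is no tiling. Let $\A\models\varphi$, and let $\sim$ be an
$\FU$-bisimulation between $\A$ and some $\B$. Equivalent vertices of $\A$
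have the same depth and, unless they are roots, equivalent parents via the
same $E_d$. Hence they have the same address and equivalent roots. Assume
that two distinct vertices of $\A$ are equivalent. Then so are two distinct
roots. By the observation on $g$ all roots are equivalent, and therefore so
are any two vertices with the same address. It follows that $H_s$ induces
the same function on addresses in all $m$ trees. Tree $i$ guarantees that
this function is correct on digit $i$ of both numbers. So $H_1$ and $H_2$ are
the successor functions of the torus, and we have a tiling, a contradiction.

Thus each vertex is alone in its class in $\A$. By (B2) the same holds in
$\B$, and $\sim$ gives an isomorphism between the restrictions of the two
structures to $V$. Let $v$ be a vertex and $D$ another class. By (B2), all
elements of $D$ are related in the same way to $v$ or to its counterpart.
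Moreover, $D$ has at least two elements in $\A$ iff it has at least two in
$\B$. So the hidden predicates are preserved too, and $\B\models\varphi$. By
Lemma \ref{criterion}, $\varphi$ is definable in $\FU$, and hence in $\FOt$.

Now suppose there is a tiling. Let $\A$ consist of $m$ trees, each with the
true torus and the same tiling on its leaves. For each hidden $P$, give each
vertex two private $R_P$-successors outside $V$ if $P$ should hold at it, and
one otherwise. Then $\A\models\varphi$. Obtain $\B$ from a copy of $\A$ by
adding an $S_1$-edge from root $0$ to root $5$, so that
$\B\not\models\varphi$.

For each address, form one class of all vertices with that address in the
two structures. For each address and each $P$, form one class of all
$R_P$-successors of these vertices. We check (B2). Since $m\geq16$, no pair of
distinct roots carries more than one atom. Within its own class, every root
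has successors and predecessors under both $S_1$ and $S_2$, as well as
unrelated roots. Within the other classes, distinct elements are unrelated.
Between two different classes, every element is unrelated to the elements
that come from other trees, and the nonempty tables that it sees are
determined by the two classes. Condition (B3) is clear. Each table that
occurs inside a class occurs there on two disjoint pairs, which together
with (B2) gives (B4). Thus $\varphi$ is not definable in $\UF$.
\end{proof}

Validity of $\Ct$-sentences is in $\mathrm{coNEXPTIME}$ \cite{PH05}. By the
nondeterministic time hierarchy theorem, none of the problems in Theorem
\ref{hard} reduces to it in polynomial time.

\section{Number restrictions in description logics}

It is shown in \cite[Section 6]{Ku16} that $\DLF$ and $\FU$ are
equi-expressive, and that $\DLR$ without the Kleene star and number
restrictions embeds into them. It is also shown there that the embedding is
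lost as soon as the restrictions $(\leq k\,[\$i]\mathcal{R})$ are admitted for
any one $k\geq1$. Such a restriction holds at an element if the element is
the $i$th entry of at most $k$ tuples of $\mathcal{R}$. We can now decide the
matter concept by concept. As in \cite{Ku16}, the built-in roles $\top_j$ are
available in both logics.

\begin{corollary}
It is decidable whether a $\DLR$-concept without the Kleene star is
equivalent, over all interpretations, to a $\DLF$-concept. The same holds for
equivalence to a $\UF$-formula.
\end{corollary}
\begin{proof}
The translation in \cite[Section 6]{Ku16} eliminates composition and union,
and turns each role into a Boolean combination of atoms with the same
variables and of formulae with one free variable. A number restriction is
therefore the negation of a tuple counting block. So the concept translates
to a $\UT$-formula $\varphi(x)$. Let $\eta$ be the $\FU$-sentence stating that
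each $\top_j$ contains the atomic roles of arity $j$. Then $\varphi$ is
equivalent to an $L$-formula on the models of $\eta$ iff $\eta\wedge\varphi$ is
definable in $L$. Now Theorem \ref{main} applies.
\end{proof}

Two questions remain open. First, our procedure comes with no complexity
bound, since the number $r$ in the definition of tameness is obtained by
compactness. We do not know whether the lower bound of Theorem \ref{hard} is
tight. Second, the witnesses that we construct are in general infinite, and
we do not know whether definability in $\UF$ over finite structures is
decidable.

\end{document}
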